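# Fastest mixing in total variation, entropy and $L^2$: sharp approximation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fastest-mixing Markov chain problem asks for the reversible chain on a given graph, with a given stationary distribution, that approaches stationarity most quickly. It is usually solved with the second-largest eigenvalue modulus (SLEM) standing in for the mixing time. Fill and Kahn solved it for actual distances to stationarity when the graph is a path. We determine, up to constant factors, how well the problem with actual distances can be solved in polynomial time on a general graph. For the uniform distribution on $n$ vertices, and unless $\mathrm P=\mathrm{NP}$, the best approximation ratio has order

1. $\log n$ for total variation, separation and Hellinger distance;
2. $\log n/\log\log n$ for relative entropy;
3. $\log\log n$ for $L^p$-distance, $1<p\le\infty$.

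The lower bounds hold on graphs of maximum degree three. Thus for total variation no efficient method has a better worst-case guarantee than minimizing SLEM, apart from a constant factor. For $L^2$-distance, minimizing SLEM can lose a factor $\log n$, whereas our algorithm loses only $\log\log n$.

## 1. Introduction and summary

Let $G=(V,E)$ be a connected graph on $n$ vertices and let $\pi$ be a positive probability mass function (p.m.f.) on $V$. Boyd, Diaconis and Xiao [4] posed the problem of finding the fastest-mixing Markov chain among those that are reversible with respect to $\pi$ and move only along edges of $G$. They measured speed by SLEM, which is a convex function of the kernel, and obtained a semidefinite program. Later work has largely kept this criterion, both in exact solutions [3] and in geometric bounds on the optimum [17, 19, 21].

Someone who runs the chain, however, wants its law to be close to $\pi$ after few steps. Diaconis asked whether the chain that minimizes SLEM on a path, for uniform $\pi$, also minimizes the actual distance from $\pi$. Fill and Kahn [9, Theorem 4.3 and Remark 4.10] proved that it does, at every time and for a long list of distances. Their comparison inequalities rest on an order structure that a general graph lacks.

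This leaves the underlying question. On a general graph, can one efficiently find a chain whose actual mixing time is nearly the least possible, and is minimizing SLEM a good way to do so? The standard spectral bounds show that minimizing SLEM loses at most a factor $O(\log n)$ when $\pi$ is uniform. We know of no better general guarantee, and of no earlier hardness result, for the reversible problem.

We answer the question for all the measures of discrepancy listed in [9, Example 3.8]. Mixing times are taken from the worst initial state, and $\rho$ denotes the law of the chain. The measures fall into three types.

| Type | Discrepancy | Approximation threshold |
|---|---|---|
| I | total variation, separation, Hellinger, $D_{\rm KL}(\pi\,\Vert\,\rho)$ | $\log n$ |
| II | relative entropy $D_{\rm KL}(\rho\,\Vert\,\pi)$ | $\log n/\log\log n$ |
| III | $L^p$-distance, $1<p\le\infty$ | $\log\log n$ |

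For uniform $\pi$, a deterministic polynomial-time algorithm finds a chain whose mixing time exceeds the optimum by at most a constant times the threshold (Theorem 3.1). Approximating the optimum within a smaller constant times the threshold is NP-hard, even on graphs of maximum degree three (Theorem 4.1).

In Section 2 we attach to each type a weight $\psi(j)$, of order $1$, $\log j$ or $j$. Roughly, fast mixing requires the chain to leave sets of mass $2^{-j}$ at a rate proportional to $\psi(j)$. All three thresholds are the sum $\sum_{j\le\log_2 n}1/\psi(j)$.

In Section 3 we replace SLEM by a family of contraction inequalities, one for each scale $j$. These inequalities are convex in the kernel, and they need to be tested only along $n$ trajectories of the chain. The algorithm also applies to nonuniform $\pi$. The analytic estimates are variants of known bounds through logarithmic Sobolev inequalities [7], the spectral profile [11] and escape from small sets [15].

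In Section 4, the main part of the paper, we prove hardness. The closest earlier work concerns the sensitivity of mixing times. Ding and Peres [8] showed that a bounded change of edge weights can change the order of the total variation mixing time, and Hermon and Peres [14] obtained the optimal factor $\log n$. Hermon [13], building on Kozma [16], obtained the optimal factor $\log\log n$ for $L^\infty$. From these papers we take the idea of a sequence of slow regions of increasing mass, with shortcuts to a heavy center. Each of those results compares two specified chains. Here we need a lower bound for *every* chain on the graph, including those that delete edges or slow them by arbitrary factors.

Our lower bound views hitting times as potentials of a flow. It is therefore related to the hardness of designing networks for selfish routing [22] and of minimizing maximum latency [6]. Setting flows of different sizes against each other is also a familiar device in single-sink routing; see [23].

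In Section 5 we return to SLEM. Minimizing it attains the threshold for type I, but can lose a factor $\log n$ for type III. On graphs of bounded degree, the lazy maximum-degree walk already attains all three thresholds.

## 2. Measures of discrepancy

Throughout, $n\ge2$, and $\mathcal K$ is the set of Markov kernels $K$ that are reversible with respect to $\pi$ and satisfy $K(x,y)=0$ unless $x=y$ or $xy\in E$. Holding probabilities are unrestricted. For uniform $\pi$ these are the symmetric kernels on $G$. Inner products and norms are taken with respect to $\pi$, and $\|\cdot\|$ is the $L^2(\pi)$-norm. See [18] for standard background.

### 2.1. Three types

For a p.m.f. $\rho$ with density $f=\rho/\pi$, we consider the following discrepancies $d(\rho)$.

* **Type I:** $\mathrm{TV}=\frac12\|f-1\|_1$; $\ \mathrm{sep}=\max_x(1-f(x))$; the Hellinger distance $\frac12\|\sqrt f-1\|^2$; and $D_{\rm KL}(\pi\Vert\rho)=-\sum_x\pi(x)\ln f(x)$.
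* **Type II:** $D_{\rm KL}(\rho\Vert\pi)=\sum_x\rho(x)\ln f(x)$.
* **Type III:** $\|f-1\|_p$ for a fixed $p\in(1,\infty]$.

We also write $\chi^2(\rho)=\|f-1\|^2$. All of these are convex in $\rho$, so
$$d_K(t):=\max_x d(K^t(x,\cdot))$$
is nonincreasing in $t$. Fix $\varepsilon\in(0,1/32]$ and define
$$t_d(K):=\min\{t:d_K(t)\le\varepsilon\},\qquad t_d^*:=\min_{K\in\mathcal K}t_d(K).$$
For total variation, any $\varepsilon\le1/4$ will do. Positive constants $c,C$ may depend on $d$ and $\varepsilon$, and may change from line to line.

For integers $j\ge1$, let
$$\psi(j):=\begin{cases}1,&\text{type I},\\ 1+\lfloor\log_2j\rfloor,&\text{type II},\\ j,&\text{type III},\end{cases}\qquad\qquad \Phi(j):=\sum_{i=1}^j\frac1{\psi(i)},\quad \Phi(0):=0 .$$
In each case
$$1\le\psi(j)\le j,\qquad \psi(j)\le\psi(j+1)\le2\psi(j).\tag{2.1}$$
The quantity $\Phi(\lceil\log_2n\rceil)$ has the order shown in the table of Section 1.

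**Lemma 2.1.** *Let $\rho$ be a p.m.f. with density $f$, and let $K\in\mathcal K$.*

(a) *If $d(\rho)\le\varepsilon$ for one of the listed discrepancies, then $\mathrm{TV}(\rho)\le1/4$.*

(b) *If $\mathrm{sep}(\rho)\le1/2$, every type I discrepancy is at most $2\,\mathrm{sep}(\rho)$. Also $D_{\rm KL}(\rho\Vert\pi)\le\ln(1+\chi^2(\rho))$. In particular, if $\|f-1\|_\infty\le\varepsilon/2$, every listed discrepancy is at most $\varepsilon$.*

(c) *We have $\mathrm{sep}_K(2t)\le2\,\mathrm{TV}_K(t)$, and the $L^\infty$-distance at time $2t$ is at most $\chi^2_K(t)$.*

(d) *We have $\mathrm{SLEM}(K)^t\le2\,\mathrm{TV}_K(t)$.*

*Proof.* These facts are standard. For (a), use Pinsker's inequality together with $\mathrm{TV}\le\mathrm{sep}$, $\mathrm{TV}\le\|\sqrt f-1\|$ and $\mathrm{TV}\le\frac12\|f-1\|_p$. For (b), the Hellinger distance is at most TV, we have $D_{\rm KL}(\pi\Vert\rho)\le-\ln(1-\mathrm{sep})$, and the bound on relative entropy is Jensen's inequality.

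For (c), put $f_x=K^t(x,\cdot)/\pi$. Then
$$K^{2t}(x,y)/\pi(y)=\langle f_x,f_y\rangle=1+\langle f_x-1,f_y-1\rangle.$$
Apply $f_xf_y\ge\min(f_x,1)+\min(f_y,1)-1$ to the first expression and Cauchy–Schwarz to the second. For (d), apply $K^t$ to an eigenfunction of mean zero and evaluate where its modulus is largest. ∎

### 2.2. Hitting times

Let $T_Z$ denote the hitting time of a set or vertex $Z$. For a symmetric kernel, regard $K(x,y)$ as the conductance of the edge $xy$, and write $\mathcal R$ for effective resistance. A kernel is *lazy* if $K(x,x)\ge1/2$ for all $x$.

**Lemma 2.2.** *Let $K$ be symmetric and irreducible. Suppose that the chain started in $S$ remains in $S$ until it hits $Z$.*

(a) *For $x\in S$ we have $\mathbf E_xT_Z\le|S|\,\mathcal R(x,Z)$.*

(b) *If $\mathbf E_xT_Z\le h$ for all $x\in S$, where $h\ge1$, then $\mathbf P_x(T_Z>t)\le2^{1-t/(3h)}$ for $x\in S$.*

(c) *If $K$ is lazy, then $\chi^2(K^t(x,\cdot))\le t^{-1}\max_y\mathbf E_yT_x$ for all $x\in V$ and $t\ge1$.*

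*Proof.* The Green function $\mathcal G$ of the chain killed on $Z$ satisfies $\mathcal G(x,y)=\mathcal G(y,x)\le\mathcal G(x,x)=\mathcal R(x,Z)$. Summing over $y$ gives (a). For (b), apply Markov's inequality on successive intervals of length $\lceil2h\rceil$. For (c), the numbers $K^i(x,x)/\pi(x)-1$, $i\ge0$, are nonnegative and nonincreasing, and their sum is $\mathbf E_\pi T_x$. The one with $i=2t$ equals $\chi^2(K^t(x,\cdot))$. ∎

## 3. Contraction inequalities and nearly fastest mixing

Here $\pi$ is arbitrary. Put $\pi_{\min}=\min_x\pi(x)$ and $\Lambda=\lceil\log_2(1/\pi_{\min})\rceil$. The goal of this section is the following theorem.

**Theorem 3.1.** *Fix a discrepancy $d$. There is a deterministic algorithm that, given $G$ and a rational $\pi$, finds $K\in\mathcal K$ with*
$$t_d(K)\le C\,\Phi(\Lambda)\,t_d^*.$$
*Its running time is polynomial in the input length and $1/\pi_{\min}$. In particular, it is polynomial in $n$ when $\pi$ is uniform.*

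### 3.1. A convex condition

Call $g=\rho/\pi-1$ the *centered density* of the p.m.f. $\rho$. By reversibility, the centered density of $\rho K$ is $Kg$. The *scale* $j(g)$ is the least integer $j\ge1$ with $\|g\|^2\le2^j$, so $j(g)\le\Lambda$. We say that $K$ is *$\tau$-contracting at $g$* if
$$\|Kg\|^2\le2^{-\psi(j(g))/\tau}\,\|g\|^2.\tag{3.1}$$
For fixed $g$ and $\tau$, this is a convex condition on $K$. The next two propositions relate it to mixing in both directions.

**Proposition 3.2.** *There is an integer $\kappa$, depending only on $d$, such that every $K\in\mathcal K$ with $t_d(K)\le t$ is $\kappa t$-contracting at every centered density.*

*Proof.* Let $g\ne0$ have scale $j$. Jensen's inequality for the spectral measure of $K^2$ gives
$$\left(\|Kg\|^2/\|g\|^2\right)^t\le\|K^tg\|^2/\|g\|^2 .$$
So it suffices to bound the right side by $2^{-\psi(j)/\kappa}$. By Lemma 2.1(a) and (d), it is at most $1/4$. This settles type I, and it settles any bounded range of $j$ for the other types.

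Now let $j\ge2$ and $f=g+1$. The set $S=\{f>2^{j/2}\}$ has $\pi(S)\le2^{-j/2}$. Put $\beta=\max_xK^{2t}(x,S)$. Reversibility and $2f(x)f(y)\le f(x)^2+f(y)^2$ give
$$\langle f\mathbf 1_S,K^{2t}(f\mathbf 1_S)\rangle\le\beta\|f\|^2.$$
Since $f\le2^{j/2}$ off $S$ and $\|f\|_1=1$, it follows that
$$\|K^tg\|^2\le\langle f,K^{2t}f\rangle\le\beta\|f\|^2+2\cdot2^{j/2}.$$
We have $\|g\|^2>2^{j-1}$ and $\|f\|^2\le2\|g\|^2$. Therefore
$$\|K^tg\|^2/\|g\|^2\le2\beta+4\cdot2^{-j/2}.\tag{3.2}$$

For type II, the inequality $\rho(S)\ln(1/\pi(S))\le D_{\rm KL}(\rho\Vert\pi)+\ln2$ gives $\beta\le3/j$. For type III, Hölder's inequality gives $\beta\le2\cdot2^{-j(1-1/p)/2}$. In both cases the right side of (3.2) is at most $2^{-c\psi(j)}$ for all sufficiently large $j$. ∎

For a positive integer $\tau$, let
$$s_\tau:=\tau\left(\lceil\Phi(\Lambda)\rceil+\lceil\log_2(2/\varepsilon)\rceil\right).$$

**Proposition 3.3.** *Suppose that $K\in\mathcal K$ is $\tau$-contracting at each of the functions*
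$$g_{x,i}:=K^i(x,\cdot)/\pi-1,\qquad x\in V,\quad 0\le i<s_\tau.\tag{3.3}$$
*Then $t_d(K)\le2s_\tau\le C\tau\,\Phi(\Lambda)$.*

*Proof.* Set $\psi(j)=1$ for $j\le0$, and let
$$\Psi(z)=\int_0^z\frac{ds}{\psi(\lceil s\rceil)}.$$
Fix $x$ and put $z_i=\log_2\|g_{x,i}\|^2$. We may assume that these numbers are finite for $i\le s_\tau$, since otherwise the chain from $x$ is exactly stationary by time $s_\tau$. By (3.1) and the monotonicity of $\psi$,
$$\Psi(z_i)-\Psi(z_{i+1})\ge\frac{z_i-z_{i+1}}{\psi(\lceil z_i\rceil)}\ge\frac1\tau .$$
Now $\Psi(z_0)\le\Phi(\Lambda)$, and $\Psi(z)=z$ for $z\le0$. Hence $\chi_K^2(s_\tau)\le\varepsilon/2$. Apply Lemma 2.1(c) and (b). ∎

### 3.2. Finding the chain

We do not need to decide whether (3.1) holds for all $g$. If it holds at the functions (3.3), the chain is good enough. If it fails at one of them, we obtain a cutting plane. This way of using the ellipsoid method is familiar in approximation algorithms; see [5].

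*Proof of Theorem 3.1.* Parametrize $\mathcal K$ by the edge weights $w_{xy}=\pi(x)K(x,y)$. They range over the polytope
$$W=\Big\{w\in[0,1]^E:\ \sum_yw_{xy}\le\pi(x)\text{ for all }x\Big\},$$
which contains the cube $[0,\pi_{\min}/n]^E$. The choice $w\equiv\pi_{\min}/(2n)$ gives a lazy chain with spectral gap at least $\pi_{\min}/(2n^2)$. So $t_d^*$ is polynomially bounded in $n$ and $1/\pi_{\min}$.

Let $W_\tau\subseteq W$ be the closed convex set of weights whose kernels are $\tau$-contracting at every centered density. We claim that
$$\tau\ge2\kappa t_d^*\quad\Longrightarrow\quad W_\tau\text{ contains a cube of side }\delta\pi_{\min}/n,\qquad\delta:=\frac{2^{-\Lambda}}{4\tau}.\tag{3.4}$$
To see this, let $K^*$ be optimal. Fix a centered density $g$ and put $\eta=2^{-\psi(j(g))/(2\tau)}$. Proposition 3.2 gives $\|K^*g\|\le\eta^2\|g\|$. Also $\eta(1-\eta)\ge\delta$, because $1\le\psi(j(g))\le\Lambda$. Thus every $K'\in\mathcal K$ satisfies
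$$\|((1-\delta)K^*+\delta K')g\|\le(\eta^2+\delta)\|g\|\le\eta\|g\|.$$
So $W_\tau$ contains a translate of $\delta W$, which proves (3.4).

For $\tau=1,2,4,\dots$, run the central-cut ellipsoid method [12, Section 3.2] for $W_\tau$, treating each rational query point $w$ as follows. If $w\notin W$, return a violated constraint. Otherwise let $K$ be its kernel, compute the functions (3.3) exactly, and test (3.1) at each. After both sides are raised to the power $\tau$, each test compares two rational numbers.

If all tests succeed, stop and output $K$. If the test fails at $g$, then every kernel $K'$ coming from $W_\tau$ satisfies
$$\langle Kg,K'g\rangle\le\|Kg\|\,\|K'g\|<\langle Kg,Kg\rangle .$$
This is a rational affine inequality in the weights of $K'$, and it separates $w$ from $W_\tau$. (If its linear part vanishes, $W_\tau$ is empty and we double $\tau$.)

Unless we stop, after polynomially many queries the method encloses $W_\tau$ in an ellipsoid whose volume is smaller than that of the cube in (3.4). We then double $\tau$. By (3.4), the algorithm stops with $\tau\le4\kappa t_d^*$. All computations therefore take polynomial time, and Proposition 3.3 gives the asserted bound. ∎

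## 4. Hardness on graphs of degree three

In this section $\pi$ is uniform. We show that Theorem 3.1 is sharp for each type.

**Theorem 4.1.** *Fix a discrepancy $d$. There is $c>0$ such that it is NP-hard to approximate $t_d^*$ within a factor*
$$c\,\Phi(\lceil\log_2n\rceil),$$
*even for connected graphs of maximum degree three. It is also NP-hard to find a kernel whose mixing time is within this factor of $t_d^*$.*

The graph will have a heavy root and about $\log n$ *levels*, whose masses decrease geometrically. From each level $s$, a *lane* runs past levels $s-1,\dots,1$ to the root. At each level that it passes, the lane contains an instance of the independent set problem.

If the instances have large independent sets, we can delete edges so as to insulate each lane from the levels that it passes. Level $j$ then empties into the root in time of order $t_0/\psi(j)$, where $t_0$ is a common time scale. If the independent sets are small, no choice of weights achieves this. The times $t_0/\psi(j)$ then add up over the levels.

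### 4.1. Independent sets

We need instances whose gap and complexity are both exponential in a parameter $k$. The derandomized graph products of Alon, Feige, Wigderson and Zuckerman [1] provide them, and we include the short argument. Write $\alpha(H)$ for the independence number of $H$.

We use two published results.

* By the PCP theorem [2] and the reductions of [20], there are constants $\Delta$ and $0<b<a<1$, with $a$ rational, for which the following problem is NP-hard. Given an $N$-vertex graph $H$ of maximum degree at most $\Delta$, distinguish $\alpha(H)\ge aN$ (a *yes-instance*) from $\alpha(H)\le bN$ (a *no-instance*).
* There are explicit regular multigraphs of constant degree on $q^2$ vertices, for every $q$, whose nontrivial normalized eigenvalues are uniformly bounded away from $1$ in modulus [10].

By taking disjoint copies of $H$, we may assume that $N$ is a perfect square and is as large as needed.

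**Lemma 4.2.** *There is an integer $B\ge2$ with the following property. From $H$ and $k\ge1$ one can construct, in time polynomial in $N$ and $B^k$, a nonempty graph $H_k$ and a positive integer $a_k\le NB^k$ such that*
$$|V(H_k)|+|E(H_k)|\le B^ka_k.$$
*Moreover, $\alpha(H_k)\ge a_k$ for a yes-instance, and $\alpha(H_k)\le4^{-k}a_k$ for a no-instance.*

*Proof.* Let $\lambda=(a-b)/2$. A fixed even power of the expander is a $D$-regular multigraph on $V(H)$, with a loop at each vertex, whose normalized adjacency matrix $A$ has all nontrivial eigenvalues in $[0,\lambda]$. Let $h=\gamma k$, where the constant integer $\gamma$ satisfies $((b+\lambda)/a)^\gamma\le1/4$.

The vertices of $H_k$ are the $h$-step walks in this multigraph whose vertex sets are independent in $H$. Two walks are adjacent if the union of their vertex sets is not independent. Thus $\alpha(H_k)$ is the largest number of walks contained in an independent set of $H$.

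Let $I\subseteq V(H)$ have size $\beta N>0$, and let $A_I$ be the corresponding principal submatrix. The number of walks in $I$ is $D^h\mathbf 1^{\mathsf T}A_I^h\mathbf 1$. The matrix $A_I$ is positive semidefinite, has norm at most $\beta+\lambda$, and satisfies $\mathbf 1^{\mathsf T}A_I\mathbf 1\ge\beta|I|$. By Jensen's inequality and the norm bound, the number of walks lies between
$$ND^h\beta^{h+1}\quad\text{and}\quad ND^h\beta(\beta+\lambda)^h.$$
So $a_k=\lceil ND^ha^{h+1}\rceil$ gives the required gap.

Finally, $H_k$ has at most $ND^h$ vertices. Each vertex of $H$ lies on at most $(h+1)D^h$ walks, so $H_k$ has maximum degree at most $(h+1)^2\Delta D^h$. The size bounds follow for a suitable constant $B$. ∎

### 4.2. The graph

Let $L=\lceil\log_2N\rceil$, and fix a power of two $R\ge32B$. We use two operations.

* A *comb* from $z$ to $z_1,\dots,z_q$ consists of a path $z,z_1',\dots,z_q'$ through new vertices, called its *spine*, and the edges $z_i'z_i$, called its *teeth*.
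* A *load* of size $q$ at $z$ is a new binary tree with $q$ vertices and depth at most $\log_2q$, whose root is joined to $z$ by an edge.

**Blocks.** For $1\le j\le s\le L$ we make a block $\mathcal B_{s,j}$, said to be in *lane* $s$ and on *level* $j$. Whenever this block is under discussion, $k$ denotes $s-j$.

If $k=0$, the block is a single vertex $v_s=v_{s,s}=o_{s,s}$, which is both its *reservoir* and its *outlet*.

If $k\ge1$, the block has an *entrance* $w_{s,j}$, an *outlet* $o_{s,j}$ and a *reservoir* $v_{s,j}$, together with the following parts.

1. For each vertex $y$ of $H_k$ there is a *track*. This is a path from $y^-$ to $y^+$ with one interior vertex for each edge of $H_k$ at $y$.
2. For each edge $e=yy'$ of $H_k$ there is a *conflict vertex* $x_e$. It is adjacent to the vertex for $e$ on track $y$ and to the vertex for $e$ on track $y'$.
3. There are three combs: from the entrance to the vertices $y^-$, from the outlet to the vertices $y^+$, and from the reservoir to the vertices $y^+$.

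**Connections.** Add vertices $w_{1,0},\dots,w_{L,0}$ and a *root* $r$. Join $o_{s,j}$ to $w_{s,j-1}$ by an edge, the *bottleneck* of $\mathcal B_{s,j}$. For each $j<L$, add a *level comb* from $v_j$ to the other reservoirs on level $j$. Add a *root comb* from $r$ to $w_{1,0},\dots,w_{L,0}$. Call the resulting graph the *skeleton*.

**Lengths.** Let $Q$ be the least power of two that is at least $N$, $R^L$, each $a_k$ with $k<L$, and the total number of vertices and edges of the skeleton. Then $Q=N^{O(1)}$. Put
$$m_j=Q^{11}R^{-j}\quad(0\le j\le L),\qquad t_0=Q^{13},\qquad \ell_{s,j}=\left\lceil\frac{2^{-k}\,t_0}{\psi(s)\,m_s}\right\rceil .$$
Replace the bottleneck of $\mathcal B_{s,j}$ by a path of $\ell_{s,j}$ edges. Replace each tooth of its entrance comb by a path of $a_k\ell_{s,j}$ edges, which we call a *long tooth*. Since $\ell_{s,j}\le Q^3$, the subdivided skeleton has at most $Q^5$ vertices. By (2.1), $\psi(s)\le2^k\psi(j)$, and so
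$$4^km_s\,\ell_{s,j}\ge t_0/\psi(j).\tag{4.1}$$

**Loads.** In $\mathcal B_{s,j}$, attach a load of size $4^km_s$ at the reservoir and a load of size $\lceil16^km_s/a_k\rceil$ at each conflict vertex. We count these loads and the long teeth as part of the block. Finally, attach a load of size $m_0$ at $r$. This completes the graph $G$.

The graph is connected, has maximum degree three, and can be built in polynomial time. Since $m_s\ge a_k$, Lemma 4.2 shows that the loads in $\mathcal B_{s,j}$ have total size at most
$$3(16B)^km_s\le3\cdot2^{-k}m_j.$$
Consequently,
$$\text{the loads on level }j\text{ have total size at most }6m_j,\qquad\text{and}\qquad n\le2m_0.\tag{4.2}$$
In particular, the load at $r$ contains at least half of the vertices.

### 4.3. No-instances: every chain is slow

Let $K$ be any irreducible symmetric kernel on $G$, and put $u(x)=\mathbf E_xT_r$. First-step analysis gives
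$$\sum_yK(x,y)\,(u(x)-u(y))=1\qquad(x\ne r).$$
Thus the current $J(x,y)=K(x,y)\max\{u(x)-u(y),0\}$ has net outflow $1$ at each $x\ne r$.

Release one *particle* from each vertex. A particle at $x\ne r$ moves to $y$ with probability proportional to $J(x,y)$, and it stops at $r$. The function $u$ strictly decreases along its trajectory. So the particle never revisits a vertex, and it reaches $r$.

By induction in decreasing order of $u$, the expected number of particles that move from $x$ to $y$ is $J(x,y)$. Since $K(x,y)\le1$, we obtain the following rule.

**(F)** If in expectation at least $F>0$ particles traverse a given path of $\ell$ edges from $x$ to $y$, then $u(x)-u(y)\ge F\ell$.

**Proposition 4.3.** *For a no-instance, every reservoir satisfies*
$$u(v_{s,j})\ge\tfrac13\,t_0\,\Phi(j).$$

*Proof.* Suppose not. Choose a reservoir $v_{s,i}$ at which the difference between the left and right sides is least, and call this difference $-\eta<0$. Put
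$$\theta_j=\tfrac13t_0\Phi(j)-\eta\qquad(0\le j\le L).$$
Every reservoir on level $j$ has $u\ge\theta_j$, and $u(v_{s,i})=\theta_i$. The lane $s$ is now fixed. We will follow it down to $w_{s,0}$ and show that $u(w_{s,0})\le\theta_0<0$, which is absurd.

For $1\le j\le s$, let $U_j$ consist of the blocks $\mathcal B_{s,j},\dots,\mathcal B_{s,s}$ and the bottlenecks between them. We first observe that low particles have only one way out of $U_j$.

**(T)** A particle that visits a vertex of $U_j$ with $u\le\theta_j$ then remains in $U_j$ until it traverses the bottleneck of $\mathcal B_{s,j}$.

Indeed, the only other exits from $U_j$ lead from reservoirs into level combs. After its next step the particle has $u<\theta_j$, so it cannot visit a reservoir on level $j$ or higher. If its present vertex is a reservoir, that reservoir must be on level $j$. The particle cannot step from there into the level comb, because it could leave that comb only through another reservoir on level $j$. This proves (T).

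Call the $4^{s-i}m_s\ge m_s$ particles released in the load at $v_{s,i}$ *marked*. We show, for $j=i,i-1,\dots,1$, that
$$\text{every marked particle visits }w_{s,j-1},\qquad\text{and}\qquad u(w_{s,j-1})\le\theta_{j-1}.\tag{4.3}$$

*The case $j=i$.* Each marked particle visits $v_{s,i}$. By (T), it then traverses the bottleneck of $\mathcal B_{s,i}$. Hence $u(o_{s,i})\le\theta_i$, and (F) and (4.1) give
$$u(w_{s,i-1})\le\theta_i-t_0/\psi(i)\le\theta_{i-1}.$$

*The induction step.* Let $j<i$, so that $k=s-j\ge1$. Abbreviate $w=w_{s,j}$, $o=o_{s,j}$, $w'=w_{s,j-1}$ and $\ell=\ell_{s,j}$. By induction, every marked particle visits $w$, and $u(w)\le\theta_j$. By (T), it goes on to $o$ and then to $w'$. Between $w$ and $o$ it stays in $\mathcal B_{s,j}$, since it cannot revisit $w$. So it traverses at least one long tooth from the spine to a track.

Let $Y\subseteq V(H_k)$ be the set of those $y$ whose long tooth is traversed in this way, between $w$ and $o$, with positive probability. Some such tooth carries at least $m_s/|Y|$ particles in expectation. The values of $u$ on it lie between $u(w')$ and $u(w)$. Thus (F) gives
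$$u(w)-u(w')\ge m_s\,a_k\,\ell/|Y|.\tag{4.4}$$

Next, let $X$ be the set of edges $e$ of $H_k$ such that either $u(x_e)\le u(w)$, or both track neighbors of $x_e$ have $u\le u(w)$. For $e\in X$, each particle from the load at $x_e$ visits $x_e$ and then one of those neighbors. By (T), it traverses the bottleneck. Since $u(o)\le u(w)$, rule (F) gives
$$u(w)-u(w')\ge|X|\,16^km_s\,\ell/a_k.\tag{4.5}$$

We claim that
$$|Y|\le\alpha(H_k)+2|X|.\tag{4.6}$$
Suppose that $y\in Y$ is not an endpoint of an edge in $X$. Consider a marked trajectory that, after visiting $w$, enters track $y$ through its long tooth. It cannot leave the track through a conflict vertex $x_e$, since that would put $e$ in $X$. It therefore follows the track to $y^+$, and so $u\le u(w)$ on the whole track. By the definition of $X$, no two such vertices $y$ are adjacent in $H_k$. This proves (4.6).

If $|X|\ge4^{-k}a_k$, then (4.5) is at least $4^km_s\ell$. Otherwise $|Y|\le3\cdot4^{-k}a_k$, by (4.6) and Lemma 4.2, and then (4.4) is at least $4^km_s\ell/3$. In either case (4.1) yields
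$$u(w)-u(w')\ge\frac{t_0}{3\psi(j)}=\theta_j-\theta_{j-1}.$$
This completes the induction. The case $j=1$ of (4.3) is the desired contradiction. ∎

**Corollary 4.4.** *For a no-instance, if $K\in\mathcal K$ and $\mathrm{TV}_K(t)\le1/4$, then $t\ge t_0\Phi(L)/12$.*

*Proof.* Such a kernel is irreducible. From any initial state, the chain is in the load at $r$ at time $t$ with probability at least $1/4$. To enter this load from outside, it must visit $r$. Applying this on successive intervals of length $t$ gives $\mathbf E_{v_L}T_r\le4t$. Now use Proposition 4.3. ∎

### 4.4. Yes-instances: one chain is fast

**Proposition 4.5.** *For a yes-instance, there is $K\in\mathcal K$ with $t_d(K)\le Ct_0$.*

*Proof.* Choose an independent set $I_k$ of size exactly $a_k$ in each $H_k$. In each block with $k\ge1$, delete the following edges.

* For $y\in I_k$, delete the tooth of the reservoir comb at $y^+$, and all edges from track $y$ to conflict vertices.
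* For $y\notin I_k$, delete the edge of the long tooth incident to $y^-$, and the tooth of the outlet comb at $y^+$.

Let $K(x,y)=1/6$ on each remaining edge, and put the remaining probability on holding. This kernel is symmetric and lazy, and each remaining edge has resistance $6$.

*The structure of the remaining graph.* Let $V_0$ consist of $r$, its load and the root comb, including the vertices $w_{s,0}$. The other vertices form connected components $V_1,\dots,V_L$. The component $V_j$ is attached to $V_0$ by a single edge, at $w_{j,0}$. It consists of two parts, which meet only at $v_j$.

* Its *front* lies in lane $j$. It consists of the bottlenecks, what remains of the entrance and outlet combs, and the tracks indexed by the sets $I_k$. It has at most $Q^5$ vertices.
* Its *back* lies on level $j$. It consists of the level comb, the reservoirs and their combs, the tracks not indexed by the sets $I_k$, the conflict vertices and the loads. It is connected, because every edge of $H_k$ has an endpoint outside $I_k$.

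The back contains no subdivided edge. So, for large $N$, each of its vertices is within distance $2Q$ of $v_j$. Likewise, each vertex of $V_0$ is within distance $2Q$ of $r$. By (4.2), $|V_j|\le7m_j$.

Send a unit flow from $v_j$ to $w_{j,0}$ along lane $j$, dividing it equally in each block among the $a_k$ tracks indexed by $I_k$. Thomson's principle gives
$$\mathcal R(v_j,w_{j,0})\le6\Big(Q+2\sum_{i=1}^j\ell_{j,i}\Big)\le\frac{Ct_0}{\psi(j)\,m_j}.\tag{4.7}$$
For the last inequality, note that $t_0/(\psi(j)m_j)\ge Q^2$.

*Hitting times.* Apply Lemma 2.2(a) separately to the front and the back. For $x\in V_j$, this gives
$$\mathbf E_xT_{\{v_j\}\cup V_0}\le\max\{6Q^{10},\,12Qn\}\le Ct_0/Q.\tag{4.8}$$
Combining (4.7), (4.8) and Lemma 2.2(a), we get
$$\mathbf E_xT_{V_0}\le Ct_0/\psi(j)\qquad(x\in V_j).\tag{4.9}$$
Any two vertices of $V_0$ have resistance at most $24Q$ between them, and $n\le2R^jm_j$. Hence, for every $x\in V$,
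$$\mathbf E_xT_z\le Ct_0\quad(z\in V_0),\qquad\qquad\mathbf E_xT_{v_j}\le CR^jt_0.\tag{4.10}$$

*Mixing.* Let $t=Mt_0$, where $M$ is a positive integer to be chosen. The constants below do not depend on $M$. By (4.10) and Lemma 2.2(c), for every $t'\ge t/2$,
$$\chi^2(K^{t'}(z,\cdot))\le C/M\quad(z\in V_0),\qquad\qquad\chi^2(K^{t'}(v_j,\cdot))\le CR^j.\tag{4.11}$$
By (4.8) and Lemma 2.2(b), the chain from $x\in V_j$ fails to hit $\{v_j\}\cup V_0$ by time $t/2$ with probability at most $2^{1-cQ}$. This is at most $1/n$ for large $N$. Since $\chi^2$ is convex and never exceeds $n$, the strong Markov property gives
$$\chi^2(K^t(x,\cdot))\le CR^j\qquad(x\in V_j).\tag{4.12}$$

Now start at $x\in V_j$, and condition on whether $V_0$ has been hit by time $t$. This gives
$$K^{2t}(x,\cdot)=(1-q)\nu+q\nu',\qquad q=\mathbf P_x(T_{V_0}>t)\le2^{1-cM\psi(j)},$$
where the bound on $q$ comes from (4.9) and Lemma 2.2(b). By (4.11), $\chi^2(\nu)\le C/M$. By (4.12), $\chi^2(\nu')\le CR^j$. Convexity and Lemma 2.1(b) show that $\rho=K^{2t}(x,\cdot)$ satisfies
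$$\begin{aligned}
\mathrm{TV}(\rho)&\le\sqrt{C/M}+2^{1-cM\psi(j)},\\
D_{\rm KL}(\rho\Vert\pi)&\le C/M+2^{1-cM\psi(j)}\ln(1+CR^j),\\
\chi^2(\rho)&\le C/M+2^{1-cM\psi(j)}\,CR^j .
\end{aligned}$$
For $x\in V_0$, the same bounds hold without their second terms.

Use the first bound for type I, the second for type II and the third for type III. By the definition of $\psi$, the relevant bound tends to $0$ as $M\to\infty$, uniformly in $j$ and $N$. Choose $M$ to be a sufficiently large constant. Lemma 2.1(b) and (c) then give $d_K(4t)\le\varepsilon$. ∎

### 4.5. Completion of the proof

*Proof of Theorem 4.1.* By Proposition 4.5, Corollary 4.4 and Lemma 2.1(a),
$$t_d^*\le Ct_0\ \text{ for a yes-instance},\qquad\qquad t_d^*\ge t_0\Phi(L)/12\ \text{ for a no-instance}.$$
Since $n=N^{O(1)}$, we have $\lceil\log_2n\rceil\le\gamma L$ for a constant integer $\gamma$. As $\psi$ is nondecreasing, $\Phi(\lceil\log_2n\rceil)\le\gamma\Phi(L)$. The first assertion follows.

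For the second, suppose an algorithm finds a rational kernel $K$ within the stated factor, with $c$ small enough. Let $t$ be the largest integer less than $t_0\Phi(L)/12$. Then $\mathrm{TV}_K(t)\le1/4$ for a yes-instance, while $\mathrm{TV}_K(t)>1/4$ for a no-instance. Since $t=N^{O(1)}$, this can be tested exactly in polynomial time. ∎

**Remark 4.6.** (a) The fast chain in Proposition 4.5 is obtained simply by deleting edges. So the same hardness holds if one may choose only a spanning subgraph, to be run with probability $1/6$ on each edge.

(b) The sharp thresholds depend on having order $\log n$ levels, and hence on $R$ being a constant. The instance $H_k$ requires loads of size $2^{O(k)}m_s$. Placing it $k$ levels from the start of its lane lets the mass of that level absorb them, as in (4.2). The gap $4^k$ in turn lets the bottleneck lengths decrease geometrically, which keeps the whole lane fast, as in (4.7).

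## 5. Is SLEM the right surrogate?

For type I, the answer is yes, in the sense of worst-case guarantees.

**Proposition 5.1.** *If $d$ has type I and $K$ minimizes SLEM over $\mathcal K$, then $t_d(K)\le C\Lambda\,t_d^*$.*

*Proof.* Apply Lemma 2.1(a) and (d) to a kernel attaining $t_d^*$. This gives $\mathrm{SLEM}(K)\le2^{-1/t_d^*}$. So $K$ is $t_d^*$-contracting at every centered density, and Proposition 3.3 applies. ∎

This bound is standard. Theorem 4.1 shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves its order. For type III, the answer is no.

**Example 5.2.** Let $\pi$ be uniform and $n=2m+2$. Take two disjoint cliques $S$ and $S'$ of size $m$, a vertex $x$, and a vertex $z$ adjacent to all the others. There are no further edges.

The kernel with probability $1/(n-1)$ on each edge at $z$, and zero on the other edges, has SLEM $1-1/(n-1)$. So any SLEM minimizer $K$ has spectral gap at least $1/(n-1)$. The test function $\mathbf 1_S-\mathbf 1_{S'}$ gives
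$$\frac{1-K(z,x)}{n-2}\ge\frac1{n-1},\qquad\text{that is,}\qquad K(z,x)\le\frac1{n-1}.$$
Hence $K^t(x,x)\ge(1-1/(n-1))^t$. The $L^p$-distance from $x$ at time $t$ is at least $n^{-1/p}(nK^t(x,x)-1)$. Therefore $t_d(K)\ge cn\log n$ for every $d$ of type III.

Now use probability $1/4$ on $zx$, probability $1/(8m)$ on the other edges at $z$, and probability $1/(4m)$ on the edges inside the cliques. This kernel is lazy. A flow spread evenly over a clique shows that each vertex has resistance at most $12$ to $z$. By Lemmas 2.2 and 2.1, $t_d^*=O(n)$. Thus *every* SLEM minimizer loses a factor of order $\log n$.

Finally, on graphs of bounded degree, the thresholds are attained without any optimization. The proof is the usual comparison of Dirichlet forms; compare [13, Remark 1.2].

**Proposition 5.3.** *Let $\pi$ be uniform and let $G$ have maximum degree at most $\Delta$. Let $K_0$ have probability $1/(2\Delta)$ on each edge. Then, for each discrepancy $d$,*
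$$t_d(K_0)\le C_\Delta\,\Phi(\lceil\log_2n\rceil)\,t_d^*.$$

*Proof.* Let $K^*$ be optimal and put $t=t_d^*$. In $t$ steps the chain must be able to reach at least $3n/4$ vertices. So $t\ge c_\Delta\Lambda$, and $\psi(j)/t$ is bounded for $j\le\Lambda$. Proposition 3.2 therefore gives, for a centered density $g$ of scale $j$,
$$\langle g,(I-K^*)g\rangle\ge\left(1-2^{-\psi(j)/(2\kappa t)}\right)\|g\|^2\ge c_\Delta\,\frac{\psi(j)}t\,\|g\|^2 .$$
On each edge, $K_0\ge K^*/(2\Delta)$. So the same bound holds for $K_0$, with a smaller constant. Since $K_0$ is lazy, $\|K_0g\|^2\le\langle g,K_0g\rangle$. Thus $K_0$ is $\lceil C_\Delta t\rceil$-contracting at every centered density, and Proposition 3.3 applies. ∎

On a path, the chain of Fill and Kahn is exactly fastest for all the listed discrepancies. On graphs of maximum degree three, unless $\mathrm P=\mathrm{NP}$, no efficiently computable chain has a worst-case guarantee of smaller order than that of $K_0$, for any of them.

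## References

[1] Alon, N., Feige, U., Wigderson, A. and Zuckerman, D. (1995). Derandomized graph products. *Comput. Complexity* **5** 60–75.

[2] Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *J. ACM* **45** 501–555.

[3] Boyd, S., Diaconis, P., Sun, J. and Xiao, L. (2006). Fastest mixing Markov chain on a path. *Amer. Math. Monthly* **113** 70–74.

[4] Boyd, S., Diaconis, P. and Xiao, L. (2004). Fastest mixing Markov chain on a graph. *SIAM Rev.* **46** 667–689.

[5] Carr, R. D., Fleischer, L. K., Leung, V. J. and Phillips, C. A. (2000). Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. 11th ACM–SIAM Symposium on Discrete Algorithms* 106–115.

[6] Correa, J. R., Schulz, A. S. and Stier-Moses, N. E. (2007). Fast, fair, and efficient flows in networks. *Oper. Res.* **55** 215–225.

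[7] Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* **6** 695–750.

[8] Ding, J. and Peres, Y. (2013). Sensitivity of mixing times. *Electron. Commun. Probab.* **18**. arXiv:1304.0244.

[9] Fill, J. A. and Kahn, J. (2013). Comparison inequalities and fastest-mixing Markov chains. *Ann. Appl. Probab.* **23** 1778–1816.

[10] Gabber, O. and Galil, Z. (1981). Explicit constructions of linear-sized superconcentrators. *J. Comput. System Sci.* **22** 407–420.

[11] Goel, S., Montenegro, R. and Tetali, P. (2006). Mixing time bounds via the spectral profile. *Electron. J. Probab.* **11** 1–26.

[12] Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

[13] Hermon, J. (2018). On sensitivity of uniform mixing times. *Ann. Inst. Henri Poincaré Probab. Stat.* **54**. arXiv:1607.01672.

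[14] Hermon, J. and Peres, Y. (2018). On sensitivity of mixing times and cutoff. *Electron. J. Probab.* **23**. arXiv:1610.04357.

[15] Hermon, J. and Peres, Y. (2018). A characterization of $L_2$ mixing and hypercontractivity via hitting times and maximal inequalities. *Probab. Theory Related Fields* **170**. arXiv:1609.07557.

[16] Kozma, G. (2007). On the precision of the spectral profile. *ALEA* **3** 321–329.

[17] Kwok, T. C., Lau, L. C. and Tung, K. C. (2022). Cheeger inequalities for vertex expansion and reweighted eigenvalues. arXiv:2203.06168.

[18] Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. Amer. Math. Soc., Providence, RI.

[19] Olesker-Taylor, S. and Zanetti, L. (2021). Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816.

[20] Papadimitriou, C. H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *J. Comput. System Sci.* **43** 425–440.

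[21] Roch, S. (2005). Bounding fastest mixing. *Electron. Commun. Probab.* **10** 282–296.

[22] Roughgarden, T. (2006). On the severity of Braess's paradox: designing networks for selfish users is hard. *J. Comput. System Sci.* **72** 922–953.

[23] Shepherd, F. B. and Vetta, A. R. (2017). The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems. *Theory Comput.* **13**(20) 1–25.
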